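# The rate of convergence of division-free consensus optimization for scalar quadratic cost functions

Claude

*Autonomous unpublished manuscript*

***Abstract*— On scalar quadratic costs, Newton-Raphson consensus converges at a rate that does not depend on the local curvatures, and its only nonlinear operation on exchanged data is a division. We ask what can be achieved with sums and products alone. The agents are anonymous, have curvatures in $[1-\delta,1+\delta]$, and communicate through a fixed symmetric stochastic matrix with essential spectral radius at most $\sigma$. The error after $k$ rounds is taken in the worst case over networks with up to $k^3$ agents. For $\sigma\ge1/3$ we prove that, among protocols of algebraic degree $D$ in the exchanged data, the best exponent of decay is $\min\{DR_1,R_0\}$ up to a factor $1+\kappa^{-1/2}$. Here $\kappa=(1+\delta)/(1-\delta)$, $\cosh R_0=1/\sigma$ and $\cosh R_1=(1+\sigma\delta)/(\sigma+\delta)$. This determines, to within one unit, the smallest degree at which the curvatures stop limiting the rate. For $\sigma$ near one, that degree is about $\sqrt\kappa$. In the same model, plain Newton-Raphson consensus is faster than every protocol of degree one if and only if $\delta>\sigma$.**

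***Index Terms*— distributed optimization, consensus algorithms, Newton-Raphson methods, rate of convergence, lower bounds, polynomial method**

## I. Introduction

The speed of a distributed optimization algorithm depends on the network, on the costs, and on what the agents may do with the numbers they receive. This paper is concerned with the last of these.

Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1] compare two algorithms on scalar quadratic costs. Newton-Raphson Consensus (NRC, see also [2]) divides one running average by another, and its rate is the essential spectral radius $\sigma$ of the network. Their gradient descent variant is linear, and its guaranteed rate degrades with the spread $\delta$ of the curvatures. We ask how far the second result can be improved without the division. We allow any memory, any message size, and products of received quantities up to a prescribed degree $D$.

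Earlier work on this question falls into three groups: analyses of given algorithms, lower bounds in high dimension, and dimension-free lower bounds.

The first group contains [1], the analyses of EXTRA [3] and of gradient tracking [4], and the recent exact rates of two gradient tracking schemes [5]. On quadratic costs, all the first-order schemes in these papers have degree one.

In the second group, Arjevani and Shamir [6] and Scaman et al. [7] bound the number of rounds needed by methods whose iterates stay in certain linear spans. The bound of [7] is matched, up to a constant factor in the exponent, by dual [7] and primal [8] methods. These proofs use a dimension that grows with the number of rounds, so they do not apply to scalar costs.

In the third group, Arjevani and Shamir [9] reduce oblivious linear methods for finite sums to the polynomial approximation of $1/x$. That reduction is the closest precedent for ours, but it involves neither a network nor products of iterates. Olshevsky and Tsitsiklis [10] bound the speed of smooth memoryless averaging rules by linearizing them. We are not aware of an earlier trade-off between algebraic degree and communication rounds for this problem.

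We work under three assumptions: a) the costs are scalar quadratics; b) communication is synchronous and exact, through a fixed symmetric stochastic matrix; c) the error after $k$ rounds is the worst one over networks whose size grows faster than $k^2$ but subexponentially. Our rates are therefore guarantees for a class of problems, not asymptotic rates on one fixed problem.

For anonymous agents and $\sigma\ge\delta/(1+2\delta)$, which holds whenever $\sigma\ge1/3$, we show that each unit of degree adds essentially the same amount to the exponent. This continues until the speed of accelerated averaging is reached (Theorem 5). Section III constructs the protocols and Section IV proves the lower bounds, including a weaker one for agents that know the network.

## II. Problem formulation and notation

Fix $\sigma,\delta\in(0,1)$. An *instance* consists of costs and a communication matrix. Agent $i$ holds
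$$\psi_i(x)=\tfrac12a_i(x-b_i)^2,\qquad a_i\in[1-\delta,1+\delta],\quad b_i\in[0,1].$$
The matrix $P$ is symmetric and nonnegative, satisfies $P\mathbb 1=\mathbb 1$, and has eigenvalues in $[-\sigma,\sigma]$ on $\mathbb 1^\perp$. The agents want to compute
$$x^*=\frac{\sum_ia_ib_i}{\sum_ia_i}.$$
We write $A=\mathrm{diag}[\boldsymbol a]$, and $\odot$ for the componentwise product.

A *protocol* is a finite list of instructions. Each instruction creates a *register* $\boldsymbol v$, which has one entry per agent, a *degree* $d$ and a *time* $t$.

1. **Load.** Set $v_i=f(a_i,b_i)$, for an arbitrary function $f$ common to all agents. Then $d=t=0$.
2. **Add or multiply.** The register $\boldsymbol v+\boldsymbol v'$ has degree $\max\{d,d'\}$, and $\boldsymbol v\odot\boldsymbol v'$ has degree $d+d'$. Both have time $\max\{t,t'\}$.
3. **Communicate.** The register $P\boldsymbol v$ has degree $\max\{d,1\}$ and time $t+1$.

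A protocol has *$k$ rounds and degree $D$* if its output register $\boldsymbol x$ has time at most $k$ and degree at most $D$. Any number of registers may be sent in one round, and products may occur at any stage. Multiplying by a function of local data, such as $1/a_i$, does not raise the degree.

Thus the gradient descent algorithm of [1] has degree one, for every step-size schedule. So do the numerator $P^k(\boldsymbol a\odot\boldsymbol b)$ and the denominator $P^k\boldsymbol a$ of NRC. Only their quotient lies outside the model.

For $k,D\ge1$ define
$$E_D(k,N):=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \max_i|x_i-x^*|.$$
The supremum is over instances with at most $N$ agents. The infimum is over protocols with $k$ rounds and degree $D$, which may depend on $\sigma,\delta,k,N$.

Fix a sequence $N_k$ with $N_k/k^2\to\infty$ and $\log N_k=o(k)$, for example $N_k=k^3$. We let $\Lambda_D$ denote any limit point of $-k^{-1}\log E_D(k,N_k)$. Every statement about $\Lambda_D$ holds for all the limit points.

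We use the shorthands
$$\kappa:=\frac{1+\delta}{1-\delta},\qquad \chi:=\frac{1+\sigma}{1-\sigma},\qquad \tau:=\frac{\kappa\chi-1}{\kappa\chi+1}=\frac{\sigma+\delta}{1+\sigma\delta},$$
$$R(K):=\operatorname{arcosh}\frac{K+1}{K-1}=2\operatorname{artanh}\frac1{\sqrt K}\qquad(K>1),$$
$$R_0:=R(\chi),\qquad R_1:=R(\kappa\chi),\qquad S:=\frac{R_0R_1}{R_0+R_1}.$$
Then $\cosh R_0=1/\sigma$ and $\cosh R_1=1/\tau$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $R_1\le R_0/\sqrt\kappa$.

Let $T_m$ be the Chebyshev polynomial, so that $T_m(\cosh R)=\cosh mR$. We use two classical facts about a real polynomial $g$ of degree at most $m$ [11].

- *Markov's inequality:* $\max_{[0,1]}|g'|\le2m^2\max_{[0,1]}|g|$.
- *Chebyshev's bound:* $|g(\pm\cosh R)|\le e^{mR}\max_{[-1,1]}|g|$ for $R\ge0$.

## III. Distributed Newton-Raphson without divisions

We first recall two linear filters. The first is the usual accelerated consensus
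$$C_t:=\frac{T_t(P/\sigma)}{T_t(1/\sigma)}.$$
It is symmetric, fixes $\mathbb 1$, and satisfies
$$\|C_t\boldsymbol v\|_2\le2e^{-R_0t}\|\boldsymbol v\|_2\qquad\text{if }\mathbb 1^T\boldsymbol v=0.\tag{1}$$

The second is a Chebyshev version of the single-step dual method of [7]. The matrix $L:=A^{-1}(I-P)$ is self-adjoint for the norm $\|\boldsymbol v\|_a^2:=\boldsymbol v^TA\boldsymbol v$, and $L\mathbb 1=\boldsymbol 0$. If $\boldsymbol a^T\boldsymbol v=0$, then
$$\boldsymbol v^T(I-P)\boldsymbol v\ge(1-\sigma)\min_{s}\|\boldsymbol v-s\mathbb 1\|_2^2\ge\frac{1-\sigma}{1+\delta}\|\boldsymbol v\|_a^2 .$$
Also $\boldsymbol v^T(I-P)\boldsymbol v\le\frac{1+\sigma}{1-\delta}\|\boldsymbol v\|_a^2$. Hence the other eigenvalues of $L$ lie between $\nu_-:=\frac{1-\sigma}{1+\delta}$ and $\nu_+:=\frac{1+\sigma}{1-\delta}$, whose ratio is $\kappa\chi$. The filter
$$F_t:=\frac{1}{T_t(1/\tau)}\,T_t\!\left(\frac{(\nu_++\nu_-)I-2L}{\nu_+-\nu_-}\right)$$
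therefore fixes $\mathbb 1$ and satisfies
$$\|F_t\boldsymbol v\|_a\le2e^{-R_1t}\|\boldsymbol v\|_a\qquad\text{if }\boldsymbol a^T\boldsymbol v=0.\tag{2}$$
Both filters take $t$ rounds and preserve degree one. Since $\boldsymbol a^T(\boldsymbol b-x^*\mathbb 1)=0$, the output $F_k\boldsymbol b$ has error $O(\sqrt Ne^{-R_1k})$. Throughout this section, implied constants depend only on $\sigma$ and $\delta$.

For higher degrees we start from the accelerated NRC quotient $C_k(\boldsymbol a\odot\boldsymbol b)/C_k\boldsymbol a$. We remove the division by truncating a power series, as in Strassen's elimination of divisions [12]. The difficulty is to make every unit of degree count. Algorithm 1 does so by writing the denominator as $1-r-p$, where $r$ has degree one and is small, and $p$ has degree two and is quadratically small.

---

**Algorithm 1** Division-free Newton-Raphson consensus

*(parameters)*

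1. $k_1=\lfloor kR_0/(R_0+R_1)\rfloor$, $\quad k_2=k-k_1$, $\quad G=F_{k_1}A^{-1}C_{k_2}$

*(communication: five scalars per link and round)*

2. $\boldsymbol y^0=C_k(\boldsymbol a\odot\boldsymbol b)$, $\quad\boldsymbol z^0=C_k\boldsymbol a$
3. $\boldsymbol y=G(\boldsymbol a\odot\boldsymbol b)$, $\quad\boldsymbol z=G\boldsymbol a$, $\quad\boldsymbol w=G\mathbb 1$

*(local computation at each agent, index omitted)*

4. $r=1-z$, $\quad p=z-wz^0$, $\quad q=y-wy^0$
5. $\xi_0=y$, $\quad\xi_1=ry-q$, $\quad\xi_j=r\xi_{j-1}+p\xi_{j-2}$ for $j\ge2$
6. $x=\xi_0+\dots+\xi_{D-1}$

---

The quantities $y$ and $r$ have degree one, while $p$ and $q$ have degree two. By induction $\xi_j$ has degree at most $j+1$. The algorithm thus has $k$ rounds and degree $D$.

Put $\theta:=e^{-Sk}$ and $\eta:=\sqrt N\theta$, and suppose that $\eta$ is below a sufficiently small constant. The choice of $k_1$ and the inequality $S\le R_0/2$ give
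$$e^{-R_1k_1}=O(\theta),\qquad e^{-R_0k_2}\le\theta,\qquad e^{-R_0k}\le\theta^2 .$$
Let $\bar a$ and $\bar g$ be the averages of the $a_i$ and of the $a_ib_i$, so that $x^*=\bar g/\bar a$. We bound the entries of vectors by their Euclidean norms. By (1),
$$y^0=\bar g+O(\sqrt Ne^{-R_0k}),\qquad z^0=\bar a+O(\sqrt Ne^{-R_0k}).\tag{3}$$
We have $\boldsymbol w=F_{k_1}A^{-1}\mathbb 1$ and $\boldsymbol a^T(A^{-1}\mathbb 1-\mathbb 1/\bar a)=0$. So (2) gives
$$w=1/\bar a+O(\eta).\tag{4}$$

If $\mathbb 1^T\boldsymbol v=0$, then $\mathbb 1^TC_{k_2}\boldsymbol v=0$, and hence $\boldsymbol a^TA^{-1}C_{k_2}\boldsymbol v=0$. *Both* filters in $G$ therefore contract, and $\|G\boldsymbol v\|_2=O(\theta^2)\|\boldsymbol v\|_2$. Taking $\boldsymbol v=\boldsymbol a-\bar a\mathbb 1$ and $\boldsymbol v=\boldsymbol a\odot\boldsymbol b-\bar g\mathbb 1$, we obtain
$$z=\bar aw+O(\eta^2),\qquad y=\bar gw+O(\eta^2).\tag{5}$$

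By (3)–(5), there is a constant $c\ge1$ such that
$$|y|\le c,\qquad|r|\le c\eta,\qquad|p|,|q|\le(c\eta)^2 .$$
For $c\eta\le1/4$, induction gives $|\xi_j|\le c(2c\eta)^j$, so the series $\sum_j\xi_j$ converges. Summing the recursion in line 5 yields
$$\sum_{j\ge0}\xi_j=\frac{y-q}{1-r-p}=\frac{wy^0}{wz^0}=\frac{y^0}{z^0}=x^*+O(\sqrt Ne^{-R_0k}).$$
The terms with $j\ge D$ contribute at most $2c(2c\eta)^D$. This proves the following.

**Theorem 1** *Let $\sigma,\delta\in(0,1)$. There is $c_0=c_0(\sigma,\delta)$ such that, whenever $c_0\sqrt Ne^{-Sk}\le1$, Algorithm 1 satisfies*
$$\max_i|x_i-x^*|\le c_0\big(c_0\sqrt Ne^{-Sk}\big)^D+c_0\sqrt Ne^{-R_0k}$$
*on every instance with at most $N$ agents. In particular, $\Lambda_D\ge\min\{DS,R_0\}$. Moreover, the output $F_k\boldsymbol b$ gives $\Lambda_1\ge R_1$.*

## IV. Limits of division-free protocols

The lower bounds are obtained in two steps. First we build families of instances, indexed by $u\in(0,1)$, on which the output of every protocol is a polynomial in $u$. Then we compare that polynomial with the minimizer. A network of moderate size only allows values of $u$ on a grid, so we begin there.

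### A. Transformation into an approximation problem

Let
$$U_n:=\Big\{\frac1n,\dots,\frac{n-1}n\Big\},\qquad\Phi_K(u):=\frac{Ku}{1+(K-1)u}.$$
The first part of the next lemma is the standard argument of Ehlich and Zeller [13].

**Lemma 2** *(i) If $\deg g\le m$, $m\ge1$ and $n\ge4m^2$, then $\max_{[0,1]}|g|\le2\max_{U_n}|g|$.*

*(ii) If $K>1$, $\deg\varphi\le m$ and $n\ge4(m+1)^2$, then*
$$\max_{U_n}|\varphi-\Phi_K|\ge\frac{e^{-(m+1)R(K)}}{2(K-1)}.$$

*Proof.* Every point of $[0,1]$ is within $1/n$ of $U_n$. By Markov's inequality,
$$\max_{[0,1]}|g|\le\max_{U_n}|g|+\tfrac12\max_{[0,1]}|g|,$$
which proves (i).

For (ii), let $E$ be the left-hand side, and set
$$g(u):=\frac{(1+(K-1)u)\varphi(u)-Ku}{K}.$$
This polynomial has degree at most $m+1$, and $|g|\le E$ on $U_n$. By (i), $|g|\le2E$ on $[0,1]$. At $u_0=-1/(K-1)$ we have $g(u_0)=1/(K-1)$ and $2u_0-1=-\cosh R(K)$. Chebyshev's bound now gives the claim. ∎

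### B. The limit imposed by the curvatures

We need a family in which the minimizer has a pole close to $[0,1]$, while each factor of a product gains a power of $u$ only once every *two* rounds.

Assume for now that $\sigma$ and $\delta$ are rational, with $\sigma\ge\delta/(1+2\delta)$. Set
$$\alpha:=1-\sigma,\qquad\beta:=\frac{1+\sigma+\alpha/\kappa}2,\qquad\gamma:=\frac{1+\sigma-\alpha/\kappa}2.$$
Then
$$0<\gamma<\beta<1,\qquad\beta+\gamma=1+\sigma,\qquad\gamma/\beta=\tau,\qquad\kappa\gamma/\alpha=\tau/(1-\tau).$$
The assumption $\sigma\ge\delta/(1+2\delta)$ is equivalent to $\beta\ge\alpha$. Consider the stochastic matrix
$$Q(u):=\begin{bmatrix}1-\alpha&\alpha&0\\ \gamma u&1-\gamma&\gamma(1-u)\\0&\beta&1-\beta\end{bmatrix}.$$
It is reversible with respect to the weights
$$\big(\gamma u/\alpha,\ \ 1,\ \ \gamma(1-u)/\beta\big).\tag{6}$$

The matrix $I-Q(u)$ has trace $\alpha+\beta+\gamma=2$. Its principal $2\times2$ minors sum to
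$$\alpha\gamma(1-u)+\beta\gamma u+\alpha\beta=1-\sigma^2+\gamma u(\beta-\alpha).$$
So the eigenvalues of $Q(u)$ are $1$ and $\pm\mu$, where
$$\mu^2=\sigma^2-\gamma u(\beta-\alpha)\le\sigma^2 .$$
They are real by reversibility.

For $u\in U_n$, take three classes of agents whose sizes $n_1,n_2,n_3$ are proportional to (6). By rationality, $O(n)$ agents suffice, with a constant depending only on $\sigma$ and $\delta$. For $i$ in class $s$ and $j$ in class $s'$, put
$$P_{ij}:=Q_{ss'}(u)/n_{s'}.$$
This matrix is stochastic, and it is symmetric by reversibility. It acts as $Q(u)$ on vectors that are constant on each class, and as zero on their orthogonal complement. It is therefore admissible.

Give class 1 the data $(a_i,b_i)=(1+\delta,1)$, and give classes 2 and 3 the data $(1-\delta,0)$. Then
$$x^*=\frac{\kappa\gamma u/\alpha}{\kappa\gamma u/\alpha+1+\gamma(1-u)/\beta}=\frac{\tau u}{1-\tau^2+\tau^2u}=\tau\,\Phi_K(u),\tag{7}$$
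with $K:=1/(1-\tau^2)$. Since $\cosh R(K)=2/\tau^2-1=\cosh2R_1$, we have $R(K)=2R_1$.

On this family every register is constant on each class, and its three values $v_1,v_2,v_3$ are polynomials in $u$. We claim that a register of degree $d$ and time $t$ satisfies
$$2\deg v_1\le dt,\qquad2\deg v_3\le dt,\qquad2\deg v_2\le d(t+1).\tag{8}$$
Loads give constants, and sums and products preserve (8). For a communication, put $d'=\max\{d,1\}$.

- Rows 1 and 3 of $Q(u)$ do not depend on $u$. The new values in these classes thus have degree at most $d(t+1)/2\le d'(t+1)/2$.
- In row 2, the variable $u$ multiplies only $v_1$ and $v_3$. Twice the new degree is thus at most $\max\{d(t+1),\,dt+2\}\le d'(t+2)$.

This proves (8).

The output of class 1 is therefore a polynomial of degree at most $m=\lfloor Dk/2\rfloor$. Take $n=4(m+1)^2\le9D^2k^2$. Applying Lemma 2(ii) to this polynomial divided by $\tau$, and using (7), we obtain the following.

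**Theorem 3** *Let $\sigma,\delta\in(0,1)$ be rational, with $\sigma\ge\delta/(1+2\delta)$. There is $c_1=c_1(\sigma,\delta)$ such that, for $N\ge c_1D^2k^2$,*
$$E_D(k,N)\ge\frac{1-\tau^2}{2\tau}\,e^{-R_1(Dk+2)}.$$

### C. The limit imposed by the network

The optimality of Chebyshev consensus among linear filters does not show that $\Lambda_D\le R_0$. With products, the output can have degree $Dk$ in an eigenvalue of $P$. We remove this freedom by linearizing, in the spirit of [10]. Markov's inequality shows that little is lost in doing so, however large the coefficients of the protocol are.

Let all $a_i=1$, and take two groups of $n$ agents. For $\mu\in[-\sigma,\sigma]$, set
$$P_{ij}=\begin{cases}(1+\mu)/(2n)&\text{within a group,}\\(1-\mu)/(2n)&\text{across the groups.}\end{cases}$$
The eigenvalues are $1$, $\mu$ and $0$. The first group is class 1, and has $b_i=0$. In the second group, a fraction $1-u$ has $b_i=0$ (class 2) and a fraction $u\in U_n$ has $b_i=1$ (class 3). Thus $x^*=u/2$.

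With $\tilde v:=(1-u)v_2+uv_3$, a communication acts as
$$v_1\leftarrow\tfrac{1+\mu}2v_1+\tfrac{1-\mu}2\tilde v,\qquad v_2,v_3\leftarrow\tfrac{1-\mu}2v_1+\tfrac{1+\mu}2\tilde v.\tag{9}$$
These rules define the values of every register as polynomials in $(u,\mu)$, also outside the admissible range. A register of degree $d$ and time $t$ has four properties.

- (a) Its values have degree at most $dt$ in $u$.
- (b) At $u=0$, its values do not depend on $\mu$, and $v_1=v_2$.
- (c) At $u=0$, the derivatives $\partial_uv_s$ have degree at most $t$ in $\mu$.
- (d) At $\mu=1$, the value $v_1$ does not depend on $u$.

All four hold for loads and are preserved by sums. Products clearly preserve (a), (b) and (d). They preserve (c) by the Leibniz rule and (b).

It remains to check (9). It raises the degree in $u$ by at most one, and $dt+1\le\max\{d,1\}(t+1)$, which gives (a). At $u=0$ it replaces all three values by $v_1$, which gives (b). It is affine in $\mu$, and at $u=0$ we have $\partial_u\tilde v=\partial_uv_2+v_3-v_2$, which gives (c). At $\mu=1$ it leaves $v_1$ unchanged, which gives (d).

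Now let a protocol have error at most $E$ on these instances, with $n=4D^2k^2$. Let $\varphi(u,\mu)$ be the output of class 1 minus $u/2$. By (a), Lemma 2(i) and Markov's inequality,
$$|\partial_u\varphi(0,\mu)|\le4D^2k^2E\qquad\text{for }\mu\in[-\sigma,\sigma].$$
By (c), $\partial_u\varphi(0,\mu)$ is a polynomial of degree at most $k$ in $\mu$. By (d), its value at $\mu=1=\sigma\cosh R_0$ is $-1/2$. Chebyshev's bound gives $1/2\le4D^2k^2Ee^{R_0k}$. We have proved the following.

**Theorem 4** *For all $\sigma,\delta\in(0,1)$ and $N\ge8D^2k^2$,*
$$E_D(k,N)\ge\frac{e^{-R_0k}}{8D^2k^2}.$$
*The bound already holds when all the curvatures equal one.*

### D. Convergence rate analysis

We can now combine the two sides.

**Theorem 5** *Let $\sigma,\delta\in(0,1)$ satisfy $\sigma\ge\delta/(1+2\delta)$. Then $\Lambda_1=R_1$, and for every $D\ge1$,*
$$\min\Big\{\frac{DR_1}{1+R_1/R_0},\,R_0\Big\}\ \le\ \Lambda_D\ \le\ \min\{DR_1,\,R_0\}.\tag{10}$$
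*The two sides differ by a factor of at most $1+\kappa^{-1/2}$. Moreover,*
$$\Lambda_D<R_0\ \text{ if }D<\frac{R_0}{R_1},\qquad\qquad\Lambda_D=R_0\ \text{ if }D\ge\frac{R_0}{R_1}+1.$$

*Proof.* Theorem 1 gives the left inequality and $\Lambda_1\ge R_1$. Theorem 4 gives $\Lambda_D\le R_0$.

Choose rationals $\delta'<\delta$ and $\sigma'<\sigma$, arbitrarily close to $\delta$ and $\sigma$, with $\sigma'\ge\delta'/(1+2\delta')$. Instances for $(\sigma',\delta')$ are also instances for $(\sigma,\delta)$. Since $N_k/k^2\to\infty$, Theorem 3 applies for all large $k$. Letting $(\sigma',\delta')\to(\sigma,\delta)$ gives $\Lambda_D\le DR_1$.

The remaining statements follow from (10) and $R_1/R_0\le\kappa^{-1/2}$. ∎

Consider poorly connected networks, with $\sigma\to1$ and $\delta$ fixed. Then
$$R_0\sim\sqrt{2(1-\sigma)},\qquad R_1\sim\sqrt{2(1-\sigma)/\kappa},\qquad R_0/R_1\to\sqrt\kappa.$$
In this regime, the exponent guaranteed in [1] for the gradient descent algorithm is about $(1-\sigma)/(1+2\delta)$. A protocol of degree one can improve it to $R_1$ and no further. To remove the dependence on $\delta$, a degree of about $\sqrt\kappa$ is necessary and sufficient. For example, with $\sigma=0.99$ and $\delta=0.98$ we have $R_0/R_1\approx9.97$. Degree 11 then reaches $R_0$, and degree 9 does not.

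We can also say exactly when the unaccelerated NRC of [1] cannot be matched linearly.

**Corollary 6** *Let $\sigma,\delta\in(0,1)$. NRC with unit step has worst-case exponent $\log(1/\sigma)$, and this exceeds $\Lambda_1$ if and only if $\delta>\sigma$.*

*Proof.* The error of NRC at agent $i$ is
$$\frac{[P^k(\boldsymbol a\odot(\boldsymbol b-x^*\mathbb 1))]_i}{[P^k\boldsymbol a]_i},$$
whose modulus is at most $\kappa\sqrt N\sigma^k$. With two agents, second eigenvalue $\sigma$, $\boldsymbol a=\mathbb 1$ and $\boldsymbol b=(0,1)^T$, the modulus is $\sigma^k/2$. The exponent is thus $\log(1/\sigma)=R(\chi^2)$.

If $\delta\le\sigma$, then $\kappa\le\chi$, and Theorem 1 gives $\Lambda_1\ge R(\kappa\chi)\ge R(\chi^2)$.

If $\delta>\sigma$, choose $\delta'\in(\sigma,\delta]$ so close to $\sigma$ that $\sigma\ge\delta'/(1+2\delta')$. The corresponding $\kappa'$ exceeds $\chi$. Theorem 5 for $(\sigma,\delta')$ then gives $\Lambda_1\le R(\kappa'\chi)<R(\chi^2)$. ∎

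### E. Agents that know the network

The limit imposed by the curvatures does not come from anonymity. Call a protocol *informed* if it is designed for one known matrix $P$ and has two further freedoms. Its loads may differ from agent to agent. Each communication may apply any matrix supported on the diagonal and on the nonzero entries of $P$. Degrees and times are counted as before. This allows routing and individually addressed messages.

**Theorem 7** *Let $\ell\ge1$ be an integer with $\cos\frac\pi{4\ell+1}\le\sigma$. Put $K:=(\kappa+1)/2$ and $m:=\lfloor D(1+k/(2\ell+1))\rfloor$. There is an admissible matrix $P$, on $8\ell(m+1)^2$ agents, for which every informed protocol with $k$ rounds and degree $D$ has worst-case error at least*
$$\kappa^{-1}e^{-(m+1)R(K)}.$$

*Proof.* Take $n=4(m+1)^2$ paths, each with positions $1,\dots,2\ell$. Put weight $1/2$ between consecutive positions, and a loop of weight $1/2$ at position $2\ell$. Put weight $1/(2n)$ between any two agents in position 1, loops included. This defines a symmetric stochastic matrix $P$.

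For $h=0,\dots,2\ell-1$, its eigenvalues are:

- $\cos\frac{h\pi}{2\ell}$, on vectors that agree on all paths;
- $\cos\frac{(2h+1)\pi}{4\ell+1}$, on vectors that sum to zero across the paths at each position.

So $P$ is admissible.

Call positions $\ell+1,\dots,2\ell$ the *outer half* of a path. For a set $B$ of $un$ paths, give their outer halves the data $(1+\delta,1)$. Give all other agents the data $(1-\delta,0)$. Then
$$x^*=\frac{\kappa u}{2+(\kappa-1)u}=\frac\kappa{\kappa+1}\,\Phi_K(u).$$

Entry $i$ of a register of degree $d$ and time $t$ is a sum of terms of the following kind. Each term depends only on the data of $i$ and of the agents on at most $d$ walks from $i$, each of length at most $t$. This follows by induction: a product joins two collections of walks, and a communication prefixes one step to each walk, or creates one walk if there was none.

Distinct outer halves are at distance $2\ell+1$. Hence $D$ walks of length at most $k$ meet at most $m$ outer halves. The output of a fixed agent in position 1 is therefore a multilinear polynomial of degree at most $m$ in the indicator vector of $B$.

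Following Minsky and Papert [14], average this polynomial over all $B$ with $|B|=un$. A monomial of degree $h$ averages to $\binom{un}{h}/\binom nh$. So the average is a polynomial of degree at most $m$ in $u$, and on $U_n$ it differs from $x^*$ by at most the worst-case error. By Lemma 2(ii), that error is at least
$$\frac{\kappa}{\kappa^2-1}\,e^{-(m+1)R(K)}\ge\kappa^{-1}e^{-(m+1)R(K)}.\qquad∎$$

The exponent of informed protocols is thus at most $DR(K)/(2\ell+1)$. Take the largest admissible $\ell$, and let $\sigma\to1$ and $\delta\to1$. The ratio of this bound to $DR_1$ then tends to $4\sqrt2/\pi<1.81$. We do not claim that the limit $R_0$ of Theorem 4 extends to informed protocols.

## V. Conclusions and Future Works

For anonymous agents with scalar quadratic costs and $\sigma\ge\delta/(1+2\delta)$, the dependence on $\delta$ of the gradient descent algorithm of [1] cannot be removed by any linear redesign. It can be removed by products, at a price given by (10). Up to a factor $1+\kappa^{-1/2}$, the exponent grows in proportion to the degree until it reaches that of accelerated averaging. On poorly connected networks, the single division in NRC does the work of a polynomial of degree about $\sqrt\kappa$.

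Three questions remain open here. For $1<D<1+R_0/R_1$, the two sides of (10) do not coincide. For $\sigma<\delta/(1+2\delta)$, Theorems 1 and 4 still hold, but the matrices $Q(u)$ are no longer admissible and we have not determined $\Lambda_D$. Finally, we do not know the exact exponent for informed protocols.
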